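# Two Hierarchies Suffice: Riffled Independence and the Recognition of Partial Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical riffle independent models represent a distribution over rankings as a product of factors arranged along a tree. Huang, Kapoor, and Guestrin proved that an observation respects this product form for *every* tree exactly when it is a partial ranking. Their theorem leaves open what happens when only a few trees are of interest, or when the product form need only hold approximately.

In this paper we address both cases. We show that a family of trees forces an observation to be a partial ranking if and only if no two pairs of items have the same lowest common ancestor in all of the trees. In particular, two trees suffice for any number of items. For every such family we also classify the likelihood functions that factor: they are products of Mallows models on the blocks of a partial ranking. Finally, we show that an observation within total variation distance $\varepsilon$ of factoring along each tree is within $2000\varepsilon$ of a partial ranking, however many items are ranked.

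## 1. Decomposable Observations of Ranking Data: Three Questions

A voter who names her three favorite candidates, or a customer who sorts products into good and bad, reveals a set of rankings containing her true preference. To use such an observation, we condition a prior distribution on it. Since $n$ items have $n!$ rankings, the prior needs some structure, and we would like the posterior to keep that structure.

For *riffle independent* priors (Huang & Guestrin, 2009, 2012), the structure is a hierarchy of item subsets, and an observation that preserves it is said to *decompose*. Huang, Kapoor, and Guestrin (2012), hereafter HKG, showed that the observations which decompose over all hierarchies are precisely the partial rankings.

This raises three questions. The first concerns *economy*: if an application uses only a few hierarchies, does a richer class of observations become available? The proof of HKG uses $\binom n2$ hierarchies, one for each pair of items. The second concerns *weights*: which likelihoods other than indicator functions become available? The third concerns *robustness*: can an observation be far from every partial ranking and still decompose up to a small error?

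Our contributions are the following.

- We determine exactly which families of hierarchies force an observation to be a partial ranking (Theorem 9). A chain and its reversal are enough, and one hierarchy never is. If only single splits of the item set are allowed, $\Theta(\log n)$ are necessary and sufficient.
- For each such family, we find all nonnegative likelihoods that factor (Theorem 16). This yields a characterization of the Mallows model.
- We prove a stability version of the HKG theorem, with linear error and a constant independent of $n$ (Theorem 18). We also show that no bounded number of hierarchies gives such a guarantee (Proposition 21).

## 2. Riffled Independence in Coordinates

Let $\Omega$ be a set of $n\ge3$ items. A ranking $\sigma\in S_\Omega$ is a bijection from $\Omega$ to $\{1,\dots,n\}$, written $\sigma^{-1}(1)|\cdots|\sigma^{-1}(n)$. We write $\phi_A(\sigma)$ for the ranking induced on $A\subseteq\Omega$, and $\sigma^{ab}$ for $\sigma$ with the items $a$ and $b$ exchanged.

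An *observation* is a nonempty subset of $S_\Omega$. Given an ordered partition of $\Omega$ into nonempty *blocks*, the *partial ranking* $P=\Omega_1|\cdots|\Omega_r$ is the set of rankings that put $\Omega_i$ before $\Omega_j$ whenever $i<j$. Items in one block are *tied*, and the *dimension* of $P$ is $n-r$.

**Definition 1** (Hierarchy). A *hierarchy* $H$ is a rooted tree of nonempty subsets of $\Omega$, with root $\Omega$, in which every set with at least two items is partitioned by its two or more children. These sets are the *nodes*. For $a\ne b$, the smallest node containing both items is $H(a,b)$.

We call $H$ *binary* if each node has either two children or only singleton children. These are the hierarchies of HKG, who call nodes of the second kind leaf sets. A *split* is a hierarchy whose root has two children, each a leaf set or a singleton.

**Definition 2** (Coordinates). The *coordinate* $\tau_V(\sigma)$ at a node $V$ is the word obtained by listing $V$ in the order given by $\sigma$ and replacing each item by the child of $V$ that contains it.

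A ranking can be rebuilt from its coordinates by interleaving from the bottom of the tree upward. Every choice of words with the correct letter counts gives exactly one ranking, so $H$ identifies $S_\Omega$ with a Cartesian product.

**Example 3.** *Split four drinks into hot ones, $A=\{Tea,Coffee\}$, and cold ones, $B=\{Juice,Cola\}$. The ranking $Tea|Cola|Coffee|Juice$ has coordinates $ABAB$ at the root, $Tea|Coffee$ at $A$, and $Cola|Juice$ at $B$.*

### 2.1 Decomposable Observations

**Definition 4** (Decomposability). A function $h:S_\Omega\to[0,\infty)$ *factors* over $H$ if $h(\sigma)=\prod_V h_V(\tau_V(\sigma))$ for some nonnegative functions $h_V$. An observation $\mathcal O$ *decomposes* over $H$ if its indicator factors, that is, if $\mathcal O=\prod_V\tau_V(\mathcal O)$. To factor or decompose over a family $\mathcal H$ means to do so over each member.

Conditioning on $\mathcal O$ preserves factorization over $H$ exactly when $\mathcal O$ decomposes. One direction follows by multiplying factors, and the other by taking the uniform prior.

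We use the following facts throughout. For binary hierarchies, part (c) is Theorem 19 of HKG.

**Lemma 5.** *Let $V$ be a node of a hierarchy $H$.*

*(a) The coordinates at nodes contained in $V$ determine $\phi_V(\sigma)$. The coordinates at nodes containing an item $x$ determine $\sigma(x)$.*

*(b) If $a,b$ lie in different children of $V$ and are consecutive in $\phi_V(\sigma)$, then passing to $\sigma^{ab}$ exchanges the two corresponding adjacent letters of $\tau_V(\sigma)$ and changes no other coordinate.*

*(c) Every partial ranking decomposes over $H$.*

*Proof.* See Appendix A.1. □

## 3. Separating Families of Hierarchies

By Lemma 5(b), a hierarchy records an exchange of consecutively ranked items $a,b$ at the node $H(a,b)$. If two pairs are always recorded at the same node, an observation can couple them without violating any factorization.

**Definition 6** (Separation). A family $\mathcal H$ is *separating* if, for any two distinct pairs $\{a,b\}$ and $\{c,d\}$, possibly sharing an item, some $H\in\mathcal H$ has $H(a,b)\ne H(c,d)$.

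**Example 7.** *Add to Example 3 the split into $\{Tea,Juice\}$ and $\{Coffee,Cola\}$. In both splits, the pairs $\{Tea,Cola\}$ and $\{Coffee,Juice\}$ are recorded at the root. The observation*
$$\{Tea|Cola|Coffee|Juice,\ \ Cola|Tea|Juice|Coffee\}$$
*decomposes over both splits, but it is not a partial ranking.*

We say that $H$ *isolates* $c$ in the triple $\{a,b,c\}$ if $c\notin H(a,b)$. In that case $H(a,c)=H(b,c)\neq H(a,b)$. The nodes $H(a,c)$ and $H(b,c)$ are always nested, so if they differ, $H$ isolates $a$ or $b$. Hence a separating family has the following property:

$$\text{of any two items in a triple, at least one is isolated by some member of }\mathcal H.\tag{3.1}$$

**Lemma 8.** *Let $h$ factor over a separating family $\mathcal H$, and let $Q$ be a partial ranking of dimension two.*

*(a) If the nonsingleton blocks of $Q$ are $\{a,b\}$ and $\{c,d\}$, then on $Q$, $h$ is a function of the order of $a,b$ times a function of the order of $c,d$.*

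*(b) If $Q$ has a block $\{a,b,c\}$, arrange its six rankings in the tables*
$$T_1=\begin{pmatrix}abc&acb&cab\\ bac&bca&cba\end{pmatrix},\qquad T_2=\begin{pmatrix}abc&bac&bca\\ acb&cab&cba\end{pmatrix}.$$
*The values of $h$ on $T_1$ form a matrix of rank at most one if some member of $\mathcal H$ isolates $c$. The same holds for $T_2$ if some member isolates $a$. The three items can be named so that both conclusions hold.*

*Proof.* For (a), choose $H$ with $H(a,b)\ne H(c,d)$ and apply Lemma 5(b).

For (b), let $H$ isolate $c$. By Lemma 5(b), moving within a column of $T_1$ changes only the coordinate at $H(a,b)$, and moving within a row changes only the coordinate at $H(a,c)$. Thus $h$ is a function of the row times a function of the column. The argument for $T_2$ is the same, and (3.1) supplies two isolated items. □

## 4. Recognizing Partial Ranking Observations

We say that $\mathcal H$ *recognizes partial rankings* if they are the only observations that decompose over $\mathcal H$. Theorem 21 of HKG states that the family of all binary hierarchies does so. Our main result identifies every family with this property.

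**Theorem 9.** *A family of hierarchies recognizes partial rankings if and only if it is separating.*

### 4.1 How Many Hierarchies Are Needed?

Number the items $1,\dots,n$. Let $H^\uparrow$ be the chain with nodes $\{1,\dots,k\}$ for $k\geq2$, and let $H^\downarrow$ be the chain with nodes $\{k,\dots,n\}$ for $k<n$.

**Corollary 10.** *An observation is a partial ranking if and only if it decomposes over $H^\uparrow$ and $H^\downarrow$. No single hierarchy recognizes partial rankings.*

*Proof.* The nodes $H^\uparrow(a,b)$ and $H^\downarrow(a,b)$ determine $\max(a,b)$ and $\min(a,b)$. A single hierarchy records at least two pairs at its root. □

An observation that preserves these two structures therefore preserves all the others. If we allow only splits, the question becomes a classical problem about codes.

**Corollary 11.** *Given splits $(A_j,\Omega\setminus A_j)$ for $j=1,\dots,m$, let $x_a\in\{0,1\}^m$ indicate which sets $A_j$ contain $a$. The splits recognize partial rankings if and only if the integer vectors $x_a+x_b$, over unordered pairs of distinct items, are all different. For large $n$, the least possible $m$ satisfies*
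$$1.738\log_2n\ \le\ m\ \le\ 2\lceil\log_2n\rceil .$$

*Proof.* The $j$th split records $\{a,b\}$ at $\Omega\setminus A_j$, $\Omega$ or $A_j$ according as the $j$th entry of $x_a+x_b$ is $0$, $1$ or $2$. This gives the first claim.

For the upper bound we use a classical construction (see Lindström, 1969). Identify the items with distinct elements of the field of order $2^{\lceil\log_2n\rceil}$, and let $x_a$ be $(a,a^3)$ written in binary. Modulo two, $x_a+x_b$ gives $s=a+b\neq0$ and $a^3+b^3=s^3+sab$. These determine $ab$, and hence $\{a,b\}$. Constant entries can be discarded.

For the lower bound, the vectors are distinct because $n\geq3$. Also, $2x=y+z$ forces $x=y=z$ for binary vectors. So the sums remain distinct when $a=b$ is allowed. Cohen, Litsyn, and Zémor (2001) proved that such a subset of $\{0,1\}^m$ has at most $2^{0.5753m}$ elements for large $m$. □

### 4.2 Proof of the Characterization (Theorem 9)

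Call two rankings *neighbors* if they differ by exchanging the items at two consecutive ranks. The *components* of an observation are its connected components in this graph. Every partial ranking is connected. Our strategy is to study the components of a smallest counterexample.

**Definition 12** (Critical observation). Fix a separating family $\mathcal H$. An observation $\mathcal O$ is *critical* in a partial ranking $P\supseteq\mathcal O$ if:

- $\mathcal O$ decomposes over $\mathcal H$ and is not a partial ranking;
- for every partial ranking $Q\subsetneq P$, the set $\mathcal O\cap Q$ is empty or a partial ranking.

The following three lemmas are proved in Appendix A.2.

**Lemma 13.** *The components of a critical observation are partial rankings. In particular, there are at least two.*

**Lemma 14.** *If $\sigma$ and $\sigma^{ab}$ both belong to a critical observation, they belong to the same component.*

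**Lemma 15.** *Let $F,F'$ be components of a critical observation. Each $H\in\mathcal H$ has a node $V_H$ such that $\tau_U(F)=\tau_U(F')$ for all nodes $U\ne V_H$.*

*Proof (of Theorem 9).* Suppose first that $\mathcal H$ fails to separate two pairs. If they are disjoint pairs $\{a,b\}$ and $\{c,d\}$, take $\sigma=a|b|c|d|\cdots$ and $\sigma'=b|a|d|c|\cdots$. If they are $\{a,b\}$ and $\{a,c\}$, take $\sigma=a|b|c|\cdots$ and $\sigma'=b|c|a|\cdots$. The remaining items have the same order in both rankings.

By Lemma 5(b), $\sigma$ and $\sigma'$ differ in only one coordinate of each $H\in\mathcal H$. So $\{\sigma,\sigma'\}$ decomposes over $\mathcal H$. It is disconnected, and hence not a partial ranking.

Now let $\mathcal H$ be separating, and suppose that $\mathcal O_0$ decomposes over $\mathcal H$ but is not a partial ranking. Choose a partial ranking $P$, minimal under inclusion, such that $\mathcal O=\mathcal O_0\cap P$ is neither empty nor a partial ranking. An intersection of product sets is a product set, so $\mathcal O$ is critical in $P$ by Lemma 5(c).

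Let $F\ne F'$ be components of $\mathcal O$. They are partial rankings by Lemma 13. Let $I(x)$ and $I'(x)$ be the intervals of ranks that an item $x$ takes in $F$ and $F'$, and put
$$M=\{x: I(x)\ne I'(x)\}.$$
This set is nonempty, since these intervals determine a partial ranking. Call a pair of items *discordant* if its comparison (before, tied, or after) differs between $F$ and $F'$.

*The set $M$ contains at most one discordant pair.* Fix $H\in\mathcal H$. Both $F$ and $F'$ are products, and by Lemma 15 their factors agree away from $V_H$. Lemma 5(a) then gives $M\subseteq V_H$, and $\phi_A(F)=\phi_A(F')$ for each child $A$ of $V_H$. Hence every discordant pair $\{x,y\}\subseteq M$ has $H(x,y)=V_H$. This holds for every $H\in\mathcal H$, so separation allows only one such pair.

*Every item of $M$ belongs to a discordant pair within $M$.* Given $\sigma\in F$, build $\sigma'$ as follows. Items outside $M$ keep their ranks. Items of $M$ fill the remaining ranks in the order prescribed by $F'$, with ties broken by $\sigma$.

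Each $y\notin M$ lies in its correct interval $I'(y)=I(y)$. The interval of each block of $F'$ therefore has exactly as many free ranks as the block has items in $M$, and so $\sigma'\in F'$.

Suppose that $x\in M$ is in no discordant pair within $M$. Then the same items of $M$ precede $x$ in $\sigma$ and in $\sigma'$, so $\sigma'(x)=\sigma(x)$. As $\sigma\in F$ was arbitrary, $I(x)\subseteq I'(x)$. By symmetry $I(x)=I'(x)$, contradicting $x\in M$.

The two claims show that $M$ is a single pair $\{a,b\}$. The ranking $\sigma'$ built above agrees with $\sigma$ outside $M$, and it differs from $\sigma$ because $F\cap F'=\emptyset$. Thus $\sigma'=\sigma^{ab}$, contradicting Lemma 14. □

### 4.3 General Likelihood Functions

Theorem 41 of HKG shows that a function which factors over all hierarchies is constant on its support, provided that no block of the support has size two. We now give a complete classification for every separating family. Let $d(\pi,\rho)$ be the Kendall distance, the number of pairs that $\pi$ and $\rho$ order differently.

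**Theorem 16.** *Let $\mathcal H$ be separating. A nonzero function $h\geq0$ factors over $\mathcal H$ if and only if its support is a partial ranking $P=\Omega_1|\cdots|\Omega_r$ and*
$$h(\sigma)=C\prod_{i=1}^r q_i^{\,d(\phi_{\Omega_i}(\sigma),\,\rho_i)}\qquad(\sigma\in P),\tag{4.1}$$
*where $C>0$, $0<q_i\le1$ and $\rho_i\in S_{\Omega_i}$ satisfy the following condition. Whenever $q_i<1$, the items of $V\cap\Omega_i$ are consecutive in $\rho_i$, for every node $V$ of every $H\in\mathcal H$.*

*Proof.* See Appendix A.3. □

Each factor in (4.1) is a Mallows model (Mallows, 1957). If $\mathcal H$ contains all binary hierarchies, every pair of items is a node of some member. A nonconstant factor is then possible exactly on blocks of size two, which explains the exception found by HKG.

For two chains we obtain a converse to a standard property of the Mallows model. Define the inversion counts
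$$L_k=|\{j<k:\sigma(j)>\sigma(k)\}|,\qquad R_k=|\{j>k:\sigma(j)<\sigma(k)\}|.$$

**Corollary 17.** *Let $\sigma$ be a random ranking of $\{1,\dots,n\}$ with full support. Both $(L_k)_k$ and $(R_k)_k$ have independent entries if and only if the law of $\sigma$ is proportional to $q^{d(\sigma,\,1|\cdots|n)}$ for some $q>0$.*

*Proof.* The counts $L_k$ and $R_k$ encode the coordinates of $H^\uparrow$ and $H^\downarrow$. The nodes of both chains are consecutive in $\rho$ exactly when $\rho$ puts $b$ between $a$ and $c$ for all $a<b<c$. This means that $\rho$ is $1|\cdots|n$ or its reversal. Apply Theorem 16, noting that reversing $\rho$ replaces $q$ by $1/q$. □

## 5. Approximately Decomposable Observations

When an observation does not decompose, one may try to approximate the posterior by a distribution that factors. We now show that this cannot work for all hierarchies, even under the uniform prior, unless the observation is already close to a partial ranking.

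Write $\|\mu-\nu\|$ for total variation distance and $u_{\mathcal O}$ for the uniform distribution on $\mathcal O$. Define
$$e_H(\mathcal O)=\min_{\nu\text{ factors over }H}\|u_{\mathcal O}-\nu\|,\qquad e(\mathcal O)=\max_{H\text{ binary}}e_H(\mathcal O),\qquad D(\mathcal O)=\min_P\|u_{\mathcal O}-u_P\|.$$
Here $\nu$ ranges over probability distributions and $P$ over partial rankings. The HKG theorem says that $e$ and $D$ vanish together. In fact they agree up to an absolute constant.

**Theorem 18.** *For every $n$ and every observation $\mathcal O$,*
$$e(\mathcal O)\le D(\mathcal O)\le2000\,e(\mathcal O).$$

### 5.1 Proof of the Stability Result (Theorem 18)

Put $\mu=u_{\mathcal O}$ and $\varepsilon=e(\mathcal O)$. Call a distribution *flat* if it is uniform on its support. A permutation $g$ of the items acts on rankings and on distributions by relabeling. We need two lemmas, both proved in Appendix A.4.

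**Lemma 19.** *Let $A_1,\dots,A_k$ be disjoint sets of at least two items, and let $\mu_X$ be the law of $X=(\phi_{A_i}(\sigma))_{i\le k}$ under $\mu$. There are a product distribution $\lambda$ and a flat distribution $u$ on $\prod_iS_{A_i}$ with*
$$\|\mu_X-\lambda\|\le\varepsilon,\qquad\|\lambda-u\|\le2\varepsilon.$$
*Moreover, $\|\mu-g\mu\|\le2\varepsilon+\|\lambda-g\lambda\|$ for every $g$ that preserves each $A_i$ and fixes all other items.*

**Lemma 20.** *Let $\lambda$ be the law of independent bits with means in $[1/3,2/3]$, and let $\bar\lambda$ be the law of their complements. If $\lambda$ is within $\eta$ of a flat distribution, then $\|\lambda-\bar\lambda\|\le20\eta$.*

The difficulty is to keep errors from accumulating over the items. Lemma 20 lets us exchange many pairs at the cost of a single error, and flatness lets us reset the error at each step of an induction.

*Proof (of Theorem 18).* The first inequality follows from Lemma 5(c). For the second we may assume $\varepsilon\le1/2000$.

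*Step 1: a candidate partial ranking.* Let $p_{ab}$ be the probability under $\mu$ that $a$ precedes $b$. Apply Lemma 19 to the single set $\{a,b\}$. A flat distribution on two points is uniform or a point mass, so there are two cases.

- We have $|p_{ab}-\frac12|\le3\varepsilon$, and exchanging $a$ and $b$ moves $\mu$ by at most $6\varepsilon$. We write $a\sim b$.
- One of $p_{ab},p_{ba}$ is at least $1-3\varepsilon$. We write $a\prec b$ or $b\prec a$ accordingly.

If $a\prec b\prec c$, or $a\sim b\prec c$, or $a\prec b\sim c$, then $p_{ac}\ge1-9\varepsilon$, which forces $a\prec c$. It follows that $\sim$, together with equality, is an equivalence relation whose classes are linearly ordered by $\prec$. Let $P$ be the resulting partial ranking, and let $G$ be the group of item permutations that preserve each of its blocks.

*Step 2: approximate invariance.* An involution $g\in G$ exchanges disjoint tied pairs. Apply Lemma 19 to these pairs. The law $\lambda$ consists of independent bits with means within $4\varepsilon$ of $1/2$, and $g\lambda=\bar\lambda$. Lemma 20 with $\eta=2\varepsilon$ gives $\|\mu-g\mu\|\le42\varepsilon$.

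Every element of $G$ is a product of at most two involutions in $G$, because each cycle, viewed as a rotation, is a product of two reflections. Therefore
$$\|\mu-g\mu\|\le84\varepsilon\qquad(g\in G).\tag{5.1}$$

*Step 3: concentration on $P$.* Let $\beta(A)=\mu\{\sigma:\phi_A(\sigma)\notin\phi_A(P)\}$. We prove $\beta(A)\le183\varepsilon$ by induction on $|A|$. For pairs, Step 1 gives $\beta(A)\le3\varepsilon$.

If $|A|\ge3$, fix three of its items. Any wrongly ordered pair survives the deletion of one of them, so the inductive hypothesis gives $\beta(A)\le549\varepsilon$.

By Lemma 19, the law of $\phi_A(\sigma)$ is within $3\varepsilon$ of a flat distribution $u$. Let $U$ be the support of $u$, and put $W=U\setminus\phi_A(P)$. Then $u(W)\le552\varepsilon<1/3$, and so
$$|W|\le\tfrac12|U\cap\phi_A(P)|\le\tfrac12|\phi_A(P)|.$$

Let $G_A$ be the subgroup of $G$ that fixes all items outside $A$. It acts freely on $S_A$, and $\phi_A(P)$ is one orbit. The orbit of any $\pi\in W$ has the same size as $\phi_A(P)$ and is disjoint from it, so at least half of that orbit lies outside $U$. The average of $(gu)(S_A\setminus U)$ over $g\in G_A$ is thus at least $u(W)/2$.

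On the other hand, (5.1) gives $(gu)(S_A\setminus U)\le\|gu-u\|\le90\varepsilon$. Hence $u(W)\le180\varepsilon$ and $\beta(A)\le183\varepsilon$.

*Step 4: averaging.* Let $\mu^*$ be the average of $g\mu$ over $g\in G$. By (5.1), $\|\mu-\mu^*\|\le84\varepsilon$. The distribution $\mu^*$ is constant on $P$ and gives it mass $1-\beta(\Omega)$, so $\|\mu^*-u_P\|=\beta(\Omega)$. We conclude that $D(\mathcal O)\le267\varepsilon$. □

### 5.2 Limits of Stability

Two chains suffice for exact recognition, so one might hope that they also suffice in Theorem 18. No bounded family does.

**Proposition 21.** *For every $k$ and $\eta>0$, the following holds for all sufficiently large $n$. Given any $k$ hierarchies, there is an observation with $D(\mathcal O)\ge1/4$ and $e_H(\mathcal O)\le\eta$ for each of them.*

*Proof.* See Appendix A.5. □

The linear bound also fails for general likelihoods.

**Example 22.** *Give $a|b|c$, $b|a|c$ and $a|c|b$ the weights $1,\delta,\delta$, and normalize. For each hierarchy on three items, adding weight $\delta^2$ to at most one further ranking makes this distribution factor. By Theorem 16, a distribution that factors over all of these hierarchies is uniform or has at most two rankings in its support. The distance to each individual model is thus $O(\delta^2)$, while the distance to their intersection has order $\delta$.*

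## 6. Related Work

### 6.1 Factorized Models for Rankings

The closest work is that of HKG, from which we take the problem and the notion of decomposability. Theorems 9 and 18 strengthen their Theorem 21 in different directions, and Theorem 16 strengthens their Theorem 41. Our proofs use neither of those results, and we know of no other strengthening of them.

Other work has developed related models and algorithms. Meek and Meilă (2014) study an exponential family built on a hierarchy of items. Pérez (2026) places riffle shuffle and repeated insertion models in a common graphical framework. Lu and Boutilier (2011) and Kenig et al. (2018) study inference when the evidence is a partial order.

### 6.2 Mallows Models

Independence of the inversion counts under a Mallows model is classical (Fligner & Verducci, 1986; Gnedin & Olshanski, 2012). The "if" directions of Theorem 16 and Corollary 17 use the same grouping of inversions, as does the model of Meek and Meilă. Our contribution is the converse. Describing a Mallows law by the ratios between neighboring rankings is the idea behind $q$-exchangeability (Gnedin & Olshanski, 2010).

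### 6.3 Combinatorial Tools

Partial rankings are the faces of the permutohedron, and working with its square and hexagonal faces is a standard technique. The codes in Corollary 11 are known as binary $B_2$-sequences. Van Iersel, Kelk, Lekić, and Linz (2014) showed that boundedly many trees cannot display all rooted triplets, by passing to a subset on which the trees agree. Proposition 21 uses a similar reduction.

## 7. Future Directions

Proposition 21 shows that a stability bound for two chains must deteriorate with $n$, and we do not know whether a polynomial loss suffices. By Corollary 11, finding the leading constant for the number of splits is equivalent to finding the optimal rate of binary $B_2$-sequences. Finally, our results concern the form of the posterior. They give no lower bounds on the running time of algorithms that represent it differently.

## 8. Conclusion

The link between riffled independence and partial rankings needs far less than exact decomposability over every hierarchy. In the exact setting, it holds precisely when the hierarchies distinguish pairs of items, and the only additional likelihoods are Mallows models on blocks. When all hierarchies are considered, it survives approximation with a loss that does not depend on the number of items.

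## Appendix A. Proofs

### A.1 Proof of Lemma 5

(a) We obtain $\phi_V(\sigma)$ from $\tau_V(\sigma)$ by filling the occurrences of each child $A$ with its items, in the order $\phi_A(\sigma)$. In particular, if $x$ is $j$th within $A$, its position within $V$ is that of the $j$th occurrence of $A$. Both claims follow by induction up the tree.

(b) A node strictly containing $V$ has $a$ and $b$ in the same child, so its word is unchanged. Nodes disjoint from $V$ are unaffected. No item of $V$ lies between $a$ and $b$, so each child of $V$ keeps its induced ranking.

(c) Let $P=\Omega_1|\cdots|\Omega_r$. Cut each word $\tau_V(\sigma)$ into consecutive *segments* of lengths $|V\cap\Omega_i|$. If $\sigma\in P$, the $i$th segment contains each child $A$ exactly $|A\cap\Omega_i|$ times.

Conversely, suppose that these counts hold at every node. By induction up the tree, the occurrences of $A$ in segment $i$ are filled by the items of $A\cap\Omega_i$, so $\phi_V(\sigma)\in\phi_V(P)$. Thus $P$ is defined by separate conditions on the coordinates. □

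### A.2 The Components of a Critical Observation

Let $\mathcal O$ be critical in $P$. Two rankings of $\mathcal O$ that lie in a common partial ranking $Q\subsetneq P$ belong to the same component, because $\mathcal O\cap Q$ is connected. In particular:

> (∗) Two rankings of $\mathcal O$ are in the same component if they place the same item first, or the same item last, within some nonsingleton block of $P$.

*Proof (of Lemma 13).* We first show that $P$ has dimension at least three. In dimension at most one, every nonempty subset of $P$ is a partial ranking. In dimension two, apply Lemma 8 to the indicator of $\mathcal O$.

In case (a) of that lemma, each of the two pairs is either fixed or free, so $\mathcal O$ is a partial ranking.

In case (b), $\mathcal O$ is a product of a set of rows and a set of columns in both $T_1$ and $T_2$. Its size is therefore $1,2,3,4$ or $6$. Size three would require a common row of the two tables, and size four would require its complement to be a common column. Neither exists. The only pairs of non-neighbors in a row or column of $T_1$ are
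$$\{abc,cab\},\qquad\{bac,cba\},\qquad\{acb,bca\},$$
and none lies in a row or column of $T_2$. So $\mathcal O$ is a single ranking, two neighbors, or all of $P$. Each is a partial ranking, contrary to criticality.

Now let $s_i$ exchange the items at ranks $i$ and $i+1$. For $\sigma\in\mathcal O$, put $J(\sigma)=\{i:s_i\sigma\in\mathcal O\}$. For distinct $i,j\in J(\sigma)$, the orbit $Q$ of $\sigma$ under $s_i$ and $s_j$ is the smallest partial ranking containing $\sigma$, $s_i\sigma$ and $s_j\sigma$. It has dimension two, so $Q\subsetneq P$, and criticality gives $Q\subseteq\mathcal O$.

Hence $J(\sigma)\subseteq J(s_i\sigma)$ for every $i\in J(\sigma)$, and equality follows by symmetry. Thus $J$ is constant on each component. The component is then an orbit of the group generated by $\{s_i:i\in J\}$, which is a partial ranking. □

*Proof (of Lemma 14).* Suppose that $\sigma\in F$ and $\sigma^{ab}\in F'$ for components $F\ne F'$, with $\sigma(a)<\sigma(b)$. Tying the items at ranks $\sigma(a),\dots,\sigma(b)$ of $\sigma$ gives a partial ranking inside $P$ that contains both rankings. It must equal $P$. So $P$ has just one nonsingleton block $S$, and $a,b$ occupy its two ends. Since $P$ has dimension at least three, $|S|\ge4$. The items $a,b$ are tied in neither $F$ nor $F'$, since otherwise one component would contain both rankings.

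*Claim.* Suppose that $\pi\in F$ and $\pi^{xy}\in F'$, where $x,y$ occupy the two ends of $S$ in either order. If $z\in S\setminus\{x,y\}$ and some $H\in\mathcal H$ isolates $y$ in $\{x,y,z\}$, then $x$ and $z$ are tied in both $F$ and $F'$.

To see this, put $A=H(x,z)$, so that $y\notin A$. Form $\pi''$ by taking the coordinates of $\pi^{xy}$ at nodes contained in $A$, and those of $\pi$ elsewhere. Since $\mathcal O$ is a product, $\pi''\in\mathcal O$. By Lemma 5(a), $\pi''(y)=\pi(y)$, so $\pi''\in F$ by (∗). Also $\phi_A(\pi'')=\phi_A(\pi^{xy})$, so $\pi''$ and $\pi$ order $x,z$ differently. Hence $x,z$ are tied in $F$. Exchanging the roles of $\pi$ and $\pi^{xy}$ gives the same for $F'$, which proves the claim.

By the claim and (3.1), each item of $S\setminus\{a,b\}$ is tied to $a$ in both components or to $b$ in both. Suppose that $c$ is tied to $a$ and $d$ to $b$. Then $c$ precedes $d$ in $\sigma$ and follows $d$ in $\sigma^{ab}$, which is impossible.

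By symmetry, we may therefore assume that all these items are tied to $a$. Within $S$, we then have
$$F=(S\setminus\{b\})\,|\,b,\qquad F'=b\,|\,(S\setminus\{b\}).$$
By (3.1), there are distinct $y,z\in S\setminus\{b\}$ such that some member of $\mathcal H$ isolates $y$ in $\{b,y,z\}$. Choose $\pi\in F$ with $y$ first in $S$. Then $\pi^{by}\in F'$, and the claim ties $b$ to $z$ in $F$, a contradiction. □

*Proof (of Lemma 15).* Fix $H\in\mathcal H$. Make each set $\tau_V(\mathcal O)$ into a graph by joining words that differ by an exchange of adjacent distinct letters.

By Lemma 5(b), a step between neighbors in $\mathcal O$ moves one coordinate along an edge. Conversely, moving one coordinate along an edge stays in the product $\mathcal O$ and exchanges two items. By Lemma 14, it stays in the same component. The components of $\mathcal O$ are therefore exactly the products of components of the graphs $\tau_V(\mathcal O)$. It remains to show that at most one of these graphs is disconnected.

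Suppose that the graphs at $U\ne V$ are both disconnected, with the nodes named so that $U\not\subseteq V$. At each of them choose two words from different components, and fix all other coordinates. This gives rankings $\sigma_{ij}$, for $i,j\in\{0,1\}$, in four different components of $\mathcal O$. Here $i$ selects the word at $U$ and $j$ the word at $V$.

Fix a nonsingleton block $S$ of $P$, and let $x_{ij}$ be its first item in $\sigma_{ij}$. By (∗), these four items are distinct. Changing the word at $V$ does not change the rank of any item outside $V$, so $x_{i0}\ne x_{i1}$ implies $x_{i0}\in V$. Thus $x_{00}$ and $x_{10}$ are the first items of $S\cap V$ in $\sigma_{00}$ and $\sigma_{10}$ respectively.

But $U\not\subseteq V$ gives $\phi_V(\sigma_{00})=\phi_V(\sigma_{10})$ by Lemma 5(a). Hence $x_{00}=x_{10}$, a contradiction. □

### A.3 Proof of Theorem 16

Suppose that $h$ factors over $\mathcal H$. Its support decomposes, so it is a partial ranking $P$ by Theorem 9.

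*Three items.* Consider three tied items at consecutive ranks, with all other items fixed. Name them so that both tables in Lemma 8(b) have rank one. There are then $s,t>0$ with
$$s=\frac{h(abc)}{h(bac)}=\frac{h(acb)}{h(bca)}=\frac{h(cab)}{h(cba)},\qquad t=\frac{h(abc)}{h(acb)}=\frac{h(bac)}{h(cab)}=\frac{h(bca)}{h(cba)}.$$
Computing $h(abc)/h(cba)$ through $bac,cab$ gives $s^2t$. Computing it through $acb,bca$ gives $st^2$. Hence $s=t$, and on these six rankings
$$h(\pi)\propto s^{-d(\pi,\,abc)}.\tag{A.1}$$

*Exchange ratios.* Let $x,y$ be tied, and consider the ratio $h(\sigma)/h(\sigma^{xy})$ over all $\sigma\in P$ with $x$ immediately before $y$. Treating $xy$ as one item shows that these rankings are connected by two kinds of moves. One exchanges two other consecutive tied items, and preserves the ratio by Lemma 8(a). The other carries an adjacent item of the same block across $xy$, and preserves the ratio by (A.1). The ratio is therefore a constant $r_{xy}$, with $r_{yx}=1/r_{xy}$.

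By (A.1), each triple in a block has an ordering $a,b,c$ with $r_{ab}=r_{ac}=r_{bc}$. So $\min(r_{xy},r_{yx})$ agrees on overlapping pairs, and takes a single value $q_i$ on $\Omega_i$. For singleton blocks we set $q_i=1$.

If $q_i<1$, the relation $r_{xy}>1$ is a tournament on $\Omega_i$ with no directed triangle, so it defines a ranking $\rho_i$. If $q_i=1$, choose $\rho_i$ arbitrarily. The two sides of (4.1) now change by the same ratio between any two neighbors in $P$. Since $P$ is connected, (4.1) holds for some $C$.

*Consecutiveness.* Let $q_i<1$, and let $V$ be a node of $H\in\mathcal H$. If $a,b\in V\cap\Omega_i$ are distinct and $c\in\Omega_i\setminus V$, then $H$ isolates $c$. The first two columns of $T_1$ give $r_{bc}=r_{ac}$, so $c$ is not between $a$ and $b$ in $\rho_i$.

*Converse.* Let $h$ have the stated form, and fix $H\in\mathcal H$ and a block with $q_i<1$. Group the pairs $\{x,y\}$ counted by $d(\phi_{\Omega_i}(\sigma),\rho_i)$ according to the node $V=H(x,y)$. The children of $V$ meet $\Omega_i$ in disjoint intervals of $\rho_i$, so $\rho_i$ orders the children that meet $\Omega_i$.

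For $\sigma\in P$, the number of pairs counted at $V$ is the number of inversions, in this order of letters, in the $i$th segment of $\tau_V(\sigma)$ (see Appendix A.1). It depends only on that coordinate. Together with Lemma 5(c), this shows that $h$ factors over $H$. □

### A.4 Nearly Flat Product Distributions

*Proof (of Lemma 19).* Choose a binary hierarchy that has $A_1,\dots,A_k$ among its leaf sets. Write its coordinates as $(X,Y)$, where $Y$ collects the remaining nodes. Some distribution $\nu=\lambda\otimes\nu_Y$, with $\lambda$ a product over the $A_i$, lies within $\varepsilon$ of $\mu$.

Taking marginals gives $\|\mu_X-\lambda\|\le\varepsilon$ and $\|\mu_Y-\nu_Y\|\le\varepsilon$. Therefore
$$\sum_y\mu_Y(y)\,\|\mu(\cdot\mid Y=y)-\lambda\|=\|\mu-\lambda\otimes\mu_Y\|\le2\varepsilon.$$
Each conditional law is flat because $\mu$ is, and one of them is within $2\varepsilon$ of $\lambda$.

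Finally, $g$ does not change $Y$, so $\|\nu-g\nu\|=\|\lambda-g\lambda\|$. The last claim follows from the triangle inequality. □

*Proof (of Lemma 20).* We may assume $\eta\le1$. Let the means be $p_i$, and put
$$w_i=\Big|\log\frac{p_i}{1-p_i}\Big|,\qquad v_i=2p_i(1-p_i)\ge\frac13,\qquad s^2=\sum_iv_iw_i^2.$$
If $s=0$, then $\lambda=\bar\lambda$, so assume $s>0$.

Draw $x,y$ independently from $\lambda$, and let $Z=\log\lambda(x)-\log\lambda(y)$. This is a sum of independent symmetric variables. The $i$th equals $\pm w_i$ with total probability $v_i$ and is zero otherwise. Hence
$$\mathbb EZ^2=s^2,\qquad\mathbb EZ^4=3s^4+\sum_iv_i(1-3v_i)w_i^4\le3s^4.$$

Let $U$ be the support of the flat distribution, and put $f(x)=\min(1,|U|\lambda(x))$. The mean of $f$ over $U$ is at least $1-\eta$. Since $\min(f(x),f(y))\ge f(x)f(y)$,
$$\mathbb Ee^{-|Z|}=\sum_{x,y}\min(\lambda(x),\lambda(y))^2\ge\Big(\frac1{|U|}\sum_{x\in U}f(x)^2\Big)^2\ge(1-\eta)^4\ge1-4\eta.\tag{A.2}$$

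For $t\ge0$ we have $t(1-t^2/6)\le1$ and $t^2(1-t^2/6)\le3/2$. Consequently
$$1-e^{-t}\ge\frac t{1+t}\ge\frac25\Big(t^2-\frac{t^4}6\Big).$$
Concavity and monotonicity also give $1-e^{-st}\ge\min(s,1)(1-e^{-t})$. Substituting $t=|Z|/s$ and taking expectations, we get
$$\mathbb E(1-e^{-|Z|})\ge\min(s,1)/5.$$
By (A.2), $\min(s,1)\le20\eta$.

The Kullback–Leibler divergence of $\lambda$ from $\bar\lambda$ is
$$\sum_iw_i\tanh(w_i/2)\le\tfrac12\sum_iw_i^2\le\tfrac32s^2.$$
Pinsker's inequality, $\|\lambda-\bar\lambda\|^2\le\frac12\mathrm{KL}(\lambda\,\|\,\bar\lambda)$, now gives $\|\lambda-\bar\lambda\|\le\min(s,1)\le20\eta$. □

### A.5 Proof of Proposition 21

Number the items and fix a large $m$. Color each triple $x<y<z$ by recording, for each of the $k$ hierarchies, whether it isolates the first, the middle, the last, or no item. By Ramsey's theorem, for large $n$ there is a set $S$ of $2m+1$ items whose triples all have the same color. Let $a$ be its median, and let $L$ and $R$ be the sets of its $m$ smaller and $m$ larger items.

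Let $P$ have $S$ as its first block, followed by singletons. Let $N_L$ and $N_R$ count the items of $L$ and $R$ ranked before $a$. Define the following subsets of $P$:
$$\mathcal O=\{N_L+N_R\le m\},\qquad\mathcal O_L=\{N_L\le m/2\},\qquad\mathcal O_R=\{N_R\le m/2\}.$$

Under $u_{\mathcal O}$, the rank of $a$ is uniform on $\{1,\dots,m+1\}$, so any other item of $S$ precedes $a$ with probability $1/4$. Under the uniform law on a partial ranking, this probability is $0$, $1/2$ or $1$. Hence $D(\mathcal O)\ge1/4$.

Generate $u_P$ by sorting independent uniform scores $\xi_x\in[0,1]$, for $x\in S$. As $m\to\infty$, both $N_L/m-\xi_a$ and $N_R/m-\xi_a$ tend to zero in probability. Each of the three events above thus differs from $\{\xi_a\le1/2\}$ with probability tending to zero. For $m$ large enough in terms of $\eta$ alone, both $u_{\mathcal O_L}$ and $u_{\mathcal O_R}$ are within $\eta$ of $u_{\mathcal O}$.

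It remains to show that $\mathcal O_L$ or $\mathcal O_R$ decomposes over each given $H$. By Lemma 5(c), it suffices that $N_L$ or $N_R$ is determined on $P$ by one coordinate. There are four cases.

- *No item is isolated.* All pairs in $S$ are recorded at one node, whose coordinate determines $\phi_S(\sigma)$.
- *The last item is isolated.* The smallest node containing $L\cup\{a\}$ avoids $R$, and has $L$ in one child and $a$ in another. Its coordinate determines $N_L$.
- *The first item is isolated.* Symmetrically, one coordinate determines $N_R$.
- *The middle item is isolated.* This cannot occur. For $w<x<y<z$ in $S$, the larger of the nested nodes $H(w,y)$ and $H(w,z)$ would contain $y,z$ but not $x$. It would then isolate the first item of $\{x,y,z\}$. □
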